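\documentclass[conference,final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\htp}{^{\mathsf H}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\asto}{\xrightarrow{\text{a.s.}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

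\begin{document}
\title{Asymptotic Moments of Correlated Fading Channels by a Direct Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gram matrices with independent, zero-mean columns, each having its
own covariance matrix. Hoydis, Debbah and Kobayashi found recursive
deterministic approximations of their moments. They proved that the error
vanishes almost surely when the number of distinct correlation matrices is
bounded, using a deterministic equivalent of the resolvent and a theorem on
the largest eigenvalue. We give a short proof which needs neither. It rests
on one rank-one identity and on the fourth moment of a quadratic form. As in
the original setting, the dimensions grow proportionally, the correlation
matrices have bounded norms, and the underlying entries are independent with
bounded eighth moments. The bound on the number of correlation matrices is
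not required. The same induction also yields the per-user moments which govern
the performance of polynomial expansion detectors.
\end{abstract}

\section{Introduction}
A receiver with many antennas can avoid a costly matrix inversion by using a
matrix polynomial of low degree in its place \cite{moshavi}. The best
coefficients of such a \emph{polynomial expansion detector} are functions of
the moments of the channel Gram matrix. When these moments are nearly
deterministic, the coefficients can be computed from the channel statistics
alone. Hoydis, Debbah and Kobayashi \cite{hdk} established this property for
channels in which the antenna correlation differs from user to user. The
purpose of this paper is to give an elementary proof of their result.

The channel is $\yv=\Hm\xv+\nv$, with $K$ uncorrelated unit-power inputs, $N$
outputs and white noise of variance $\sigma^2$. The columns of
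$\Hm\in\CC^{N\times K}$ are
\begin{align}\label{eq:model}
 \hv_k=\frac1{\sqrt K}\Rm_k\wv_k,\quad k=1,\dots,K
\end{align}
with deterministic $\Rm_k\in\CC^{N\times N}$ and random
$\wv_k=(w_{ik})_{i\le N}$. We put $\Cm_k=\Rm_k\Rm_k\htp$ and write
$\|\cdot\|$ for the Euclidean and spectral norms. All limits are taken for
$N\to\infty$ under the following assumptions, where $\rho$ and $\nu$ do not
depend on $N$.
\begin{itemize}
\item[(A1)] $K=K(N)$ and $0<\liminf\frac KN\le\limsup\frac KN<\infty$.
\item[(A2)] $\|\Cm_k\|\le\rho$ for all $k$.
\item[(A3)] For each $N$, the $w_{ik}$ are independent, with $\EE w_{ik}=0$,
$\EE|w_{ik}|^2=1$ and $\EE|w_{ik}|^8\le\nu$.
\end{itemize}
Matrices belonging to different $N$ may depend on each other in any way. Our
objects of interest are the moments $\mu_n=\frac1N\tr\Bm^n$ of
$\Bm=\Hm\Hm\htp$ and their weighted versions $\frac1N\tr\Dm\Bm^n$.

The main result of \cite{hdk} has two parts. Theorem~2 of that paper computes
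the moments of a deterministic distribution $F$ by a matrix recursion.
Theorem~3 shows that this recursion approximates $\frac1N\tr\Dm\Bm^n$ almost
surely (a.s.), provided that the $\Rm_k$ are taken from a set of fixed finite
size. The proof of the second part draws on three substantial results: the
deterministic equivalent of the resolvent of $\Bm$ \cite{wagner}, the a.s.\
limit of the largest eigenvalue of a sample covariance matrix \cite{ybk}, and
the boundedness of the support of the deterministic equivalent, for which an
argument of \cite{cds} has to be adapted. Later work on polynomial precoding
likewise combines resolvents with a bound on the spectral norm \cite{kmbd}.
Extreme eigenvalues for general correlation matrices have since been studied
in the Gaussian case \cite{ka} and, under further hypotheses, beyond it
\cite{zhuang}. This takes a finer resolvent analysis.

The work closest to ours in method is that of Cottatellucci and M\"uller on
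code-division multiple access \cite[Theorem~1]{cm}. It treats powers of the
Gram matrix directly, by removing one user and inducting on the exponent. We
borrow this scheme, which \cite{hdk} invokes only for the per-user moments. A
matrix recursion of the same shape as \eqref{eq:M}--\eqref{eq:a} below is
given in \cite[Theorem~1]{cmd} for Gaussian spreading and block-circulant
filters, and our identity \eqref{eq:scalar} is \cite[Lemma~1]{benzin}. These
papers deal with structured models for which a limit exists. Their limit
theorems do not cover \eqref{eq:model} with general $\Rm_k$.

Two observations allow us to carry out the induction under (A1)--(A3) alone.
First, it closes for arbitrary, non-commuting $\Cm_k$ if the hypothesis is an
$L^p$ estimate that is uniform in the weight matrix $\Dm$. Second, no bound on
$\|\Bm\|$ is needed. All terms of \eqref{eq:scalar} are nonnegative, and
because of this the identity bounds the error terms of the induction as well.
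The three results listed above therefore drop out of the convergence proof,
and so does the finite-set condition. Apart from standard inequalities and the
Borel--Cantelli lemma, the only probabilistic input is Lemma~\ref{lem:quad},
whose short proof we include.

Section~\ref{sec:rel} recalls this lemma and the objects of \cite{hdk}.
Section~\ref{sec:mom} states the moment theorems, Section~\ref{sec:perf}
treats individual users, and Section~\ref{sec:con} sums up. All proofs are
collected in the appendix.

\section{Related Results}\label{sec:rel}
For an $N\times N$ matrix $\Am$, let $\tau(\Am)=\frac1K\tr\Am$ and
$\|\Am\|_F^2=\tr\Am\Am\htp$. For a scalar random variable $X$, let
$\|X\|_p=(\EE|X|^p)^{1/p}$. Sums over $i+j=n$ run over nonnegative integers.
The Stieltjes transform of a finite measure $\pi$ on $\RR_+$ is
$\int(\lambda-z)^{-1}\pi(d\lambda)$, $z\in\CC\setminus\RR_+$.
\vspace{3pt}

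\begin{definition}[The distribution $F$]\label{def:F}
Let $\delta_1,\dots,\delta_K$ be Stieltjes transforms of finite measures on
$\RR_+$ such that $\delta_k(z)=\tau(\Cm_k\Tm(z))$, where
\[
 \Tm(z)=\Bigl(\frac1K\sum_{k=1}^K\frac{\Cm_k}{1+\delta_k(z)}-z\Id_N\Bigr)^{-1}.
\]
Then $F$ is the distribution on $\RR_+$ with Stieltjes transform
$\frac1N\tr\Tm(z)$, and $\overline\mu_n=\int\lambda^n dF(\lambda)$.
\end{definition}\vspace{3pt}

These objects exist and are unique by \cite[Theorem~1]{wagner}. We quote this
fact only to give a meaning to the symbols $F$ and $\overline\mu_n$.
\vspace{3pt}

\begin{definition}[The recursion of \cite{hdk}]\label{def:T}
Starting from $\Tm_0=\Id_N$ and $f_{k,0}=-1$, set for $n\ge0$
\begin{align*}
\delta_{k,n}&=\tau(\Cm_k\Tm_n),\qquad
\Qm_{n+1}=\frac{n+1}K\sum_{k=1}^Kf_{k,n}\Cm_k\\
\Tm_{n+1}&=\sum_{i=0}^n\sum_{j=0}^i\binom ni\binom ij
 \Tm_{n-i}\Qm_{i-j+1}\Tm_j\\
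f_{k,n+1}&=\sum_{i=0}^n\sum_{j=0}^i\binom ni\binom ij
 (n-i+1)f_{k,j}f_{k,i-j}\delta_{k,n-i}.
\end{align*}
\end{definition}\vspace{3pt}

The following bound is a special case of the well-known trace lemma
\cite[Lemma~B.26]{bs}.\vspace{3pt}

\begin{lemma}\label{lem:quad}
Let $\wv\in\CC^N$ have independent entries with mean zero, variance one and
eighth absolute moments at most $\nu$. There is a constant $c_\nu$, depending
only on $\nu$, such that every deterministic $\Am\in\CC^{N\times N}$ satisfies
\[
 \|\wv\htp\Am\wv-\tr\Am\|_4\le c_\nu\|\Am\|_F .
\]
\end{lemma}

\section{Asymptotic Moments}\label{sec:mom}
We work with a pair of plain convolutions. Let $\Mm_0=\Id_N$, $a_{k,0}=1$ and,
for $n\ge0$,
\begin{align}
 \Mm_{n+1}&=\frac1K\sum_{k=1}^K\sum_{i+j=n}a_{k,i}\,\Mm_j\Cm_k\label{eq:M}\\
 a_{k,n+1}&=\sum_{i+j=n}a_{k,i}\,\tau(\Mm_j\Cm_k).\label{eq:a}
\end{align}
Our first theorem is deterministic. It identifies these quantities with those
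of Section~\ref{sec:rel}, and it contains \cite[Theorem~2]{hdk}.
\vspace{5pt}

\begin{theorem}\label{th:mom}
Fix $N$, $K$ and $\Rm_1,\dots,\Rm_K$, and let $\overline\mu_n$ and $\Tm_n$ be
as in Definitions~\ref{def:F} and~\ref{def:T}. For all $n\ge0$,
\[
 \Mm_n=\frac{(-1)^n}{n!}\Tm_n\qquad\text{and}\qquad
 \overline\mu_n=\frac1N\tr\Mm_n .
\]
\end{theorem}\vspace{5pt}

The second theorem is the convergence result.\vspace{5pt}

\begin{theorem}\label{th:conv}
Assume (A1)--(A3), and let $\Dm\in\CC^{N\times N}$ be deterministic with
$\sup_N\|\Dm\|<\infty$. For every fixed $n\ge0$,
\[
 \frac1N\tr\Dm\Bm^n-\frac1N\tr\Dm\Mm_n\asto0 .
\]
By Theorem~\ref{th:mom}, the subtracted term equals
$\frac{(-1)^n}{n!}\frac1N\tr\Dm\Tm_n$, and the case $\Dm=\Id_N$ reads
$\mu_n-\overline\mu_n\asto0$.
\end{theorem}\vspace{5pt}

\begin{remark}
Theorem~3 of \cite{hdk} is the special case in which the entries are
identically distributed, $\Dm$ is Hermitian nonnegative definite, and the
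$\Rm_k$ belong to a set of fixed finite size. In Theorem~\ref{th:conv}, all
$K$ matrices $\Rm_k$ may be different.
\end{remark}\vspace{5pt}

\begin{remark}\label{rem:bound}
Let $\kappa=\rho\max(1,N/K)$ and let $r_n$ be the largest of
$\|\Mm_n\|,|a_{1,n}|,\dots,|a_{K,n}|$. Under (A2),
\eqref{eq:M}--\eqref{eq:a} give $r_{n+1}\le\kappa\sum_{i+j=n}r_ir_j$.
Comparison with the Catalan numbers shows that $r_n\le(4\kappa)^n$. In
particular, Theorem~\ref{th:mom} implies that $F$ is supported in
$[0,4\kappa]$.
\end{remark}

\section{Asymptotic Performance Analysis}\label{sec:perf}
The performance seen by user $k$ depends on the per-user moments
$\alpha_{k,n}=[(\Hm\htp\Hm)^n]_{kk}$, that is,
\[
 \alpha_{k,0}=1,\qquad\alpha_{k,n+1}=\hv_k\htp\Bm^n\hv_k .
\]
They are approximated by the scalars in \eqref{eq:a}.\vspace{5pt}

\begin{theorem}\label{th:user}
Assume (A1)--(A3). For every fixed $n\ge0$ and every deterministic sequence
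$k=k(N)\in\{1,\dots,K\}$,
\[
 \alpha_{k,n}-a_{k,n}\asto0 .
\]
\end{theorem}\vspace{5pt}

By Theorem~\ref{th:mom}, $a_{k,n}$ is the quantity $\overline\mu^k_n$ of
\cite[Theorem~4]{hdk}. That theorem therefore also holds without the
finite-set condition.

For real coefficients $u_0,\dots,u_{L-1}$, the detector output
$\hv_k\htp\sum_lu_l\Bm^l\yv$ has useful power and total power
\begin{align*}
 S_k&=\Bigl(\sum_lu_l\alpha_{k,l+1}\Bigr)^2\\
 P_k&=\sum_{l,m}u_lu_m(\alpha_{k,l+m+2}+\sigma^2\alpha_{k,l+m+1}).
\end{align*}
Suppose that $L$ and $\sigma^2$ are fixed and that the $u_l$ stay bounded.
Substituting $a_{k,n}$ for $\alpha_{k,n}$ then changes $S_k$ and $P_k$ by
amounts which vanish a.s. The same is true of the
signal-to-interference-plus-noise ratio $S_k/(P_k-S_k)$, provided that the
deterministic version of its denominator stays away from zero.

\section{Conclusion}\label{sec:con}
Under (A1)--(A3), the moment approximations of \cite{hdk} follow from removing
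a single column of the channel matrix. The resulting identity produces the
recursion, bounds the error terms, and handles traces and per-user moments
together. Since the spectral norm of $\Bm$ plays no role, the approximations
remain valid when every user has a different correlation matrix.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:quad}]
Burkholder's inequality \cite{burkholder} states that martingale differences
$d_i$ satisfy $\|\sum_id_i\|_4^2\le c\,\|\sum_i|d_i|^2\|_2$, with an absolute
constant $c$. Hence $\|\sum_id_i\|_4^2\le c\sum_i\|d_i\|_4^2$. For the
diagonal of $\Am$, apply this to $d_i=A_{ii}(|w_i|^2-1)$. For the part below
the diagonal, apply it to $d_i=\overline{w}_i\sum_{j<i}A_{ij}w_j$. Here,
independence and a second application give
$\|d_i\|_4^2\le c\sqrt\nu\sum_{j<i}|A_{ij}|^2$. The part above the diagonal
is treated in the same way.
\end{IEEEproof}\vspace{5pt}

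\begin{IEEEproof}[Proof of Theorem~\ref{th:mom}]
In terms of the formal power series $\Mm=\sum_n(-t)^n\Mm_n$ and
$a_k=\sum_n(-t)^na_{k,n}$, the recursion \eqref{eq:M}--\eqref{eq:a} with its
initial values reads
\begin{align}\label{eq:system}
 \Mm=\Id_N-\frac tK\sum_ka_k\Mm\Cm_k,\quad
 a_k=1-ta_k\tau(\Mm\Cm_k).
\end{align}
Put $f_k=-a_k$, $g_k=\tau(\Mm\Cm_k)$ and $\Qm=\frac tK\sum_kf_k\Cm_k$. Then
$\Mm=(\Id_N-\Qm)^{-1}$ and $f_k=-(1+tg_k)^{-1}$, so that
\[
 \Mm'=\Mm\Qm'\Mm,\qquad f_k'=f_k^2\,(tg_k)' .
\]
Differentiate $n$ times at $t=0$ by the product rule, noting that
$(t\phi)^{(m+1)}(0)=(m+1)\phi^{(m)}(0)$ for every series $\phi$. This shows
that the derivatives of $\Mm,\Qm,f_k,g_k$ at zero satisfy the equations for
$\Tm_n,\Qm_n,f_{k,n},\delta_{k,n}$ in Definition~\ref{def:T}, with the same
initial values. Thus $\Tm_n=\Mm^{(n)}(0)=(-1)^nn!\,\Mm_n$.

Now let $t>0$ be real, and set $\Xm(t)=t^{-1}\Tm(-1/t)$ and
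$b_k(t)=(1+\delta_k(-1/t))^{-1}$. Definition~\ref{def:F} gives
\[
 \Xm=\Bigl(\Id_N+\frac tK\sum_kb_k\Cm_k\Bigr)^{-1},\quad
 b_k=\frac1{1+t\tau(\Xm\Cm_k)}
\]
so $(\Xm,b_k)$ solves \eqref{eq:system} as well. We claim that, for every
$n\ge0$, as $t\downarrow0$,
\[
 \Xm=\sum_{i<n}(-t)^i\Mm_i+O(t^n),\quad
 b_k=\sum_{i<n}(-t)^ia_{k,i}+O(t^n).
\]
Since $\delta_k(-1/t)\ge0$, we have $0<b_k\le1$ and $\|\Xm\|\le1$, which is
the case $n=0$. Inserting the expansions for $n$ into the right-hand sides of
\eqref{eq:system} gives those for $n+1$, because of the factor $t$.

Finally, $\frac1N\tr\Xm(t)=\int(1+t\lambda)^{-1}dF(\lambda)$. If
$\overline\mu_i=\frac1N\tr\Mm_i$ is known for all $i<n$, then summing a
geometric progression yields
\begin{align*}
 \int\frac{\lambda^n\,dF(\lambda)}{1+t\lambda}
 &=(-t)^{-n}\Bigl(\frac1N\tr\Xm(t)-\sum_{i<n}(-t)^i\overline\mu_i\Bigr)\\
 &=\frac1N\tr\Mm_n+O(t).
\end{align*}
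Monotone convergence as $t\downarrow0$ gives
$\overline\mu_n=\frac1N\tr\Mm_n$.
\end{IEEEproof}\vspace{5pt}

\begin{IEEEproof}[Proof of Theorems~\ref{th:conv} and~\ref{th:user}]
Below, $\Dm$ ranges over all deterministic matrices. The constants in
$O(\cdot)$ may depend on the exponents involved, on the constants in
(A1)--(A3) and on an upper bound for $\|\Dm\|$. They are otherwise uniform in
$N$, $k$ and $\Dm$.\vspace{3pt}

\emph{Step 1: Truncation.}
Let $\chi_k$ be the indicator of the event $\max_i|w_{ik}|^2\le N$. Markov's
inequality gives $\PP(\chi_k=0)\le\nu N^{-3}$. As $\sum_NKN^{-3}<\infty$, a.s.\
all $\chi_k$ equal one for large $N$. We may therefore redefine
$\hv_k=\chi_k\Rm_k\wv_k/\sqrt K$, and $\Hm$, $\Bm$, $\alpha_{k,n}$
accordingly, leaving $\Cm_k$, $\Mm_n$, $a_{k,n}$ unchanged. The new columns are
independent, and for deterministic $\Gm$ they satisfy
\begin{gather}
 \EE\|\hv_k\|^{2n}=O(1)\quad\text{for every }n\label{eq:h1}\\
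 \EE\,\hv_k\htp\Gm\hv_k\le\rho\,\tau(\Gm)\quad\text{if }\Gm\succeq0
 \label{eq:h2}\\
 \|\hv_k\htp\Gm\hv_k-\tau(\Cm_k\Gm)\|_4\le
 O(N^{-1/2})\,\tau(\Gm\Gm\htp)^{1/2}.\label{eq:h3}
\end{gather}
Indeed, $\|\hv_k\|^2\le\rho\frac NKZ$ with $Z=\sum_i\min(|w_{ik}|^2/N,1)$.
Since $e^x\le1+2x$ on $[0,1]$, we have $\EE e^Z\le(1+2/N)^N\le e^2$, and
\eqref{eq:h1} follows. The bound \eqref{eq:h2} holds because $\chi_k\le1$.
With $\Am=\Rm_k\htp\Gm\Rm_k/K$, the variable in \eqref{eq:h3} is
\[
 \chi_k(\wv_k\htp\Am\wv_k-\tr\Am)-(1-\chi_k)\tr\Am .
\]
Both terms have $L^4$ norm $O(1)\|\Am\|_F$, the first by Lemma~\ref{lem:quad}
and the second because $\|1-\chi_k\|_4=O(N^{-3/4})$ and
$|\tr\Am|\le\sqrt N\|\Am\|_F$. As $\|\Am\|_F\le\rho\|\Gm\|_F/K$, this proves
\eqref{eq:h3}.\vspace{3pt}

\emph{Step 2: The identity.}
The matrix $\Bm_k=\Bm-\hv_k\hv_k\htp$ is independent of $\hv_k$. Since
$0\preceq\Bm_k\preceq\Bm$, monotonicity of the eigenvalues gives
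$\tau(\Bm_k^n)\le\tau(\Bm^n)$. By telescoping,
\begin{align}\label{eq:tele}
 \Bm^n-\Bm_k^n=\sum_{i+j=n-1}\Bm_k^j\hv_k\hv_k\htp\Bm^i .
\end{align}
Multiplication by $\hv_k\htp\Dm$ and by $\hv_k$ turns this into
\begin{align}\label{eq:key}
 \hv_k\htp\Dm\Bm^n\hv_k=\sum_{i+j=n}\alpha_{k,i}\,\hv_k\htp\Dm\Bm_k^j\hv_k .
\end{align}
For $\Dm=\Id_N$ and $q_j=\hv_k\htp\Bm_k^j\hv_k\ge0$, we obtain
\begin{align}\label{eq:scalar}
 \alpha_{k,n+1}=\sum_{i+j=n}\alpha_{k,i}\,q_j .
\end{align}
All terms are nonnegative, so $q_n\le\alpha_{k,n+1}$.\vspace{3pt}

\emph{Step 3: Moment bounds.}
We show that, for all integers $n\ge0$ and $p\ge1$,
\begin{align}\label{eq:bounded}
 \|\alpha_{k,n}\|_p=O(1),\qquad\|\tau(\Bm^n)\|_p=O(1).
\end{align}
The case $n=0$ is clear. Fix $n\ge1$ and put $s=\max(q_0,q_n^{1/(n+1)})$. By
the spectral theorem, the $q_j$ are the moments of a finite measure on
$\RR_+$. H\"older's inequality therefore gives
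$q_j\le q_0^{1-j/n}q_n^{j/n}\le s^{j+1}$ for $0\le j\le n$. From
\eqref{eq:scalar} we then get $\alpha_{k,m}\le(2s)^m$ successively for
$m=1,\dots,n+1$. Hence
\[
 \alpha_{k,n+1}\le2^{n+1}\bigl(\|\hv_k\|^{2n+2}+q_n\bigr).
\]
Moreover, $\tau(\Bm^n)=\frac1K\sum_l\alpha_{l,n}$. Using \eqref{eq:h2}
conditionally on $\Bm_k$, we find
\[
 \EE q_n\le\rho\,\EE\tau(\Bm_k^n)\le\rho\,\EE\tau(\Bm^n)
 \le\rho\max_l\EE\alpha_{l,n}.
\]
Together with \eqref{eq:h1}, the last two displays yield
$\max_k\EE\alpha_{k,n}=O(1)$ for all $n$, by induction from
$\alpha_{k,1}=\|\hv_k\|^2$. Now $\alpha_{k,n}=[(\Hm\htp\Hm)^n]_{kk}$ is the
$n$th moment of a probability measure on $\RR_+$, so
$\alpha_{k,n}^p\le\alpha_{k,np}$ by Jensen's inequality. This proves the first
bound in \eqref{eq:bounded}. The second follows by averaging over $k$.
\vspace{3pt}

\emph{Step 4: Induction.}
Write $X\simeq Y$ if $\|X-Y\|_p=O(N^{-1/2})$ for every $p\in[1,4)$. This
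relation is transitive, and it is preserved by sums of fixed length and by
averages over $k$. It is also preserved when both sides are multiplied by
$\alpha_{k,i}$. To see this, use \eqref{eq:bounded} and H\"older's inequality
with an exponent between $p$ and $4$.

For every fixed $j$, we have
\begin{align}\label{eq:two}
 \hv_k\htp\Dm\Bm_k^j\hv_k\simeq\tau(\Cm_k\Dm\Bm_k^j)\simeq\tau(\Cm_k\Dm\Bm^j).
\end{align}
Indeed, by \eqref{eq:h3} conditionally on $\Bm_k$, the fourth absolute moment
of the first difference is at most $O(N^{-2})\,\EE[\tau(\Bm^{2j})^2]$. By
\eqref{eq:tele}, the modulus of the second difference is at most
\[
 \frac{\rho\|\Dm\|}K\sum_{l+m=j-1}\|\Bm_k^l\hv_k\|\,\|\Bm^m\hv_k\|
 \le\frac{\rho\|\Dm\|}K\sum_{l<j}\alpha_{k,2l+1}
\]
because $\|\Bm_k^l\hv_k\|^2=q_{2l}\le\alpha_{k,2l+1}=\|\Bm^l\hv_k\|^2$. Thus
\eqref{eq:two} follows from \eqref{eq:bounded}.

We now prove by induction on $n$ that, for all $k$ and $\Dm$,
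\begin{align}\label{eq:claim}
 \alpha_{k,n}\simeq a_{k,n},\qquad\tau(\Dm\Bm^n)\simeq\tau(\Dm\Mm_n).
\end{align}
For $n=0$, these are equalities. Suppose that they hold for $0,\dots,n$. Then
\begin{align*}
 \hv_k\htp\Dm\Bm^n\hv_k
 &\simeq\sum_{i+j=n}\alpha_{k,i}\,\tau(\Cm_k\Dm\Bm^j)\\
 &\simeq\sum_{i+j=n}\alpha_{k,i}\,\tau(\Cm_k\Dm\Mm_j)\\
 &\simeq\sum_{i+j=n}a_{k,i}\,\tau(\Dm\Mm_j\Cm_k).
\end{align*}
The first line combines \eqref{eq:key} and \eqref{eq:two}. The second uses the
hypothesis with the weight matrix $\Cm_k\Dm$. The third uses
$\alpha_{k,i}\simeq a_{k,i}$ and the fact that $\tau(\Dm\Mm_j\Cm_k)$ is
deterministic and $O(1)$, by Remark~\ref{rem:bound}.

For $\Dm=\Id_N$, the two ends of this chain are $\alpha_{k,n+1}$ and
$a_{k,n+1}$, by \eqref{eq:a}. For general $\Dm$, their averages over $k$ are
$\tau(\Dm\Bm^{n+1})$ and $\tau(\Dm\Mm_{n+1})$, by \eqref{eq:M}. This proves
\eqref{eq:claim}.

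Finally, $X\simeq Y$ implies $\sum_N\EE|X-Y|^3<\infty$, and hence
$X-Y\asto0$. The first relation in \eqref{eq:claim} thus gives
Theorem~\ref{th:user}. The second, multiplied by the bounded factor $K/N$,
gives Theorem~\ref{th:conv}.
\end{IEEEproof}\vspace{5pt}

The trace bound in \eqref{eq:bounded} is of a known type; compare the moment
inequalities for sums of independent nonnegative definite matrices in
\cite{mackey,boedihardjo}. Step~3 derives the case needed here directly from
\eqref{eq:scalar}.

\begin{thebibliography}{99}
\bibitem{moshavi}
S.~Moshavi, E.~G. Kanterakis, and D.~L. Schilling, ``Multistage linear
receivers for DS-CDMA systems,'' \emph{Int. J. Wireless Inf. Networks},
vol.~3, no.~1, pp.~1--17, 1996.

\bibitem{hdk}
J.~Hoydis, M.~Debbah, and M.~Kobayashi, ``Asymptotic moments for interference
mitigation in correlated fading channels,'' in \emph{Proc. IEEE Int. Symp.
Inf. Theory}, 2011, arXiv:1104.4911.

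\bibitem{wagner}
S.~Wagner, R.~Couillet, M.~Debbah, and D.~T.~M. Slock, ``Large system analysis
of linear precoding in correlated MISO broadcast channels under limited
feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012,
arXiv:0906.3682.

\bibitem{ybk}
Y.~Q. Yin, Z.~D. Bai, and P.~R. Krishnaiah, ``On the limit of the largest
eigenvalue of the large dimensional sample covariance matrix,'' \emph{Probab.
Theory Related Fields}, vol.~78, no.~4, pp.~509--521, 1988.

\bibitem{cds}
R.~Couillet, M.~Debbah, and J.~W. Silverstein, ``A deterministic equivalent
for the analysis of correlated MIMO multiple access channels,'' \emph{IEEE
Trans. Inf. Theory}, vol.~57, no.~6, 2011, arXiv:0906.3667.

\bibitem{kmbd}
A.~Kammoun, A.~M\"uller, E.~Bj\"ornson, and M.~Debbah, ``Linear precoding
based on polynomial expansion: Large-scale multi-cell MIMO systems,''
arXiv:1310.1799, 2013.

\bibitem{ka}
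A.~Kammoun and M.-S. Alouini, ``No eigenvalues outside the limiting support of
generally correlated Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~7, 2016.

\bibitem{zhuang}
Z.~Zhuang, X.~Zhang, D.~Xu, and S.~Song, ``No eigenvalues outside the limiting
support of generally correlated and noncentral sample covariance matrices,''
arXiv:2507.03356, 2025.

\bibitem{cm}
L.~Cottatellucci and R.~R. M\"uller, ``A systematic approach to multistage
detectors in multipath fading channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~9, pp.~3146--3158, 2005.

\bibitem{cmd}
L.~Cottatellucci, R.~R. M\"uller, and M.~Debbah, ``Asynchronous CDMA systems
with random spreading---Part II: Design criteria,'' \emph{IEEE Trans. Inf.
Theory}, vol.~56, no.~4, pp.~1498--1520, 2010, arXiv:0911.5067.

\bibitem{benzin}
A.~Benzin, G.~Caire, Y.~Shadmi, and A.~Tulino, ``Truncated polynomial
expansion downlink precoders and uplink detectors for massive MIMO,''
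arXiv:1711.04141, 2017.

\bibitem{bs}
Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional
Random Matrices}, 2nd~ed. Springer, 2010.

\bibitem{burkholder}
D.~L. Burkholder, ``Distribution function inequalities for martingales,''
\emph{Ann. Probab.}, vol.~1, no.~1, pp.~19--42, 1973.

\bibitem{mackey}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp, ``Matrix
concentration inequalities via the method of exchangeable pairs,'' \emph{Ann.
Probab.}, vol.~42, no.~3, 2014, arXiv:1201.6002.

\bibitem{boedihardjo}
M.~Boedihardjo, ``Maximum moments of sum of independent random matrices,''
arXiv:1510.01623, 2015.
\end{thebibliography}

\end{document}
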